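# Distributed Neurodynamics for Sparse Recovery Under Streaming Data: A Non-Euclidean Nonexpansive Norm and the Sharp Filter Gain 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed projection neurodynamic approach of Zhao, Liao, Zhou and He solves Basis Pursuit (BP) for fixed, block-partitioned data. This paper asks whether two runs of that network can drift apart when they receive the same changing data. Let $\gamma$ be the gain of its subgradient filter, which is $1/2$ in the original design. First, for $\gamma\le3/4$, the distance between two runs never increases in an explicit non-Euclidean norm, however the matrix, the measurements and the undirected graphs vary. Second, for $\gamma<3/4$, fixed connected graphs and a fixed full-row-rank matrix in general position, the signal estimate forgets the initial state under every bounded measurement stream. Third, no quadratic norm is nonexpansive for almost every underdetermined matrix with at least two block columns, provided that the graphs are connected and the Laplacian coupling the block columns has no eigenvalue in $(0,1]$. Finally, $3/4$ is sharp when the matrix may vary. For every larger gain, some periodic stream has an exponentially unstable periodic response, although the network converges on fixed data for all $\gamma<1$.

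**Index Terms**—Distributed computation, neurodynamic approach, sparse recovery, incremental stability, streaming data.

## I. INTRODUCTION

Video coding and single-pixel imaging [2] require a sparse signal $x\in\mathbb R^n$ to be reconstructed from $m<n$ linear measurements $b=Ax$. The standard convex model is Basis Pursuit (BP) [3]:

$$\min\|x\|_1,\quad\text{s.t. }Ax=b.\tag{1}$$

Neurodynamic approaches solve (1) by letting a differential equation settle. In video, however, the measurements change before the equation has settled, and the measurement patterns may change as well. One then needs to know whether a small disturbance of the state stays small, and whether the output is eventually determined by the data alone.

Distributed methods for (1) have been developed for row and column partitions of $A$ [4] and for block partitions [5]. Zhao et al. [1] proposed a continuous-time network for block partitions, named DCPNA-B. It replaces the subgradient of the $L_1$-norm by a filtered projection and feeds the derivative of the primal state to the multipliers. They proved its global convergence for fixed data. The recent convergence and identification results [6], [7] for related sparse dynamics also concern fixed problems.

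For changing data, Balavoine et al. [8] obtained tracking bounds for a centralized network under a restricted isometry condition. Cisneros-Velarde et al. [9] and Davydov et al. [10] obtained tracking bounds from contraction in quadratic norms, under strong convexity. Centorrino et al. [11] treated weakly contracting optimization dynamics. Weighted $L_1$- and $L_\infty$-norms have been used under conditions on the synaptic matrix [12].

These results do not settle the question for DCPNA-B, and there are two obstacles. First, the Lyapunov function in [1] is of Popov type and compares a trajectory with an equilibrium. Such arguments generally fail for two moving trajectories [13], [14]. Second, as shown below, the network typically admits no nonexpansive quadratic norm. Therefore, neither a linear matrix inequality for such a norm nor monotone operator theory in a fixed inner product can succeed.

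In this paper, we overcome both obstacles with one function of two variables. For the original network, it is

$$\max\{x^2,\ (x+z)^2+z^2\},$$

where $x$ and $z$ are the differences between two runs at one neuron and its filter. The main contributions are as follows.

- For filter gains $\gamma\le3/4$, we give a norm, depending only on $\gamma$, in which DCPNA-B is nonexpansive for arbitrary streaming data and switching undirected graphs (Theorem 1).
- For $\gamma<3/4$, fixed connected graphs and almost every fixed underdetermined matrix, we prove that the estimate forgets its initial state under every bounded measurement stream (Theorem 2). No sparsity, restricted isometry or slow variation is required.
- We rule out every quadratic norm under an explicit spectral condition on the graphs and a generic condition on the matrix (Theorem 3).
- We prove that $3/4$ is sharp for time-varying matrices. For constant matrices, instability can occur at gains just below $1$, where convergence on fixed data still holds (Theorem 4).

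Maxima of quadratic forms are established Lyapunov functions for differential inclusions [15], and nonquadratic storage functions have been computed numerically for incremental analysis [16]. To our knowledge, the closed-form storage function found here, which works for any number of neurons, and its exact range of validity are new.

Section II collects preliminaries, and Section III states the streaming model. Section IV proves the main results. Section V gives two examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

The Euclidean norm is $\|\cdot\|$, the pseudoinverse of $L$ is $L^+$, and $e_k$ is the $k$th unit vector. For two solutions, a tilde denotes their difference, e.g., $\tilde x=x^1-x^2$. A system is *nonexpansive* in a norm if the distance between any two solutions driven by the same data is nonincreasing.

### B. Projection Operator

Let $P$ act on each coordinate by $P(\rho)=\min\{\max\{\rho,-1\},1\}$. For scalars $\rho,\rho'$,

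$$P(\rho)-P(\rho')=\kappa(\rho-\rho')\quad\text{for some }\kappa\in[0,1].\tag{2}$$

A neuron with input $\rho$ is *saturated* if $|\rho|>1$ and *unsaturated* if $|\rho|<1$.

### C. Quadratic Forms

**Lemma 1** (S-lemma [17]): Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive somewhere. If $q_1\ge0$ implies $q_0\le0$, then $q_0+\mu q_1\le0$ everywhere for some $\mu\ge0$.

### D. Graph Theory

The Laplacian of an undirected graph with nonnegative weights is symmetric and positive semidefinite, and its columns sum to zero. If the graph is connected, its kernel consists of the constant vectors.

## III. DISTRIBUTED BP WITH STREAMING DATA BASED ON BLOCK PARTITION OF MATRIX $A$

As in [1], split $A$ into blocks $A_{ij}\in\mathbb R^{m_i\times n_j}$, with $1\le i\le p$ and $1\le j\le q$. Node $(i,j)$ holds $A_{ij}$, $b_i/q$, and the states $x_{ij},z_{ij},u_{ij}\in\mathbb R^{n_j}$ and $y_{ij},\lambda_{ij}\in\mathbb R^{m_i}$.

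Let $\mathcal A$ be the block diagonal matrix of all $A_{ij}$, and let $\mathbf b$ stack the vectors $b_i/q$. The Laplacian $L_r$ couples nodes with the same $j$. The Laplacian $L_c$ couples nodes with the same $i$. With $w=P(x+z)$ and $\gamma>0$, the network is

$$\begin{cases}\dot x=-w-\mathcal A^T\lambda-L_ru,\\ \dot z=\gamma(w-z),\\ \dot y=L_c\lambda,\\ \dot\lambda=\mathcal A(x+\dot x)-\mathbf b-L_c(y+\lambda),\\ \dot u=L_r(x+\dot x).\end{cases}\tag{3}$$

DCPNA-B is the case $\gamma=1/2$. Write $\xi=(x,z,y,\lambda,u)$.

**Assumption 1:** The graphs are undirected. The matrix $A$, the vector $b$ and the edge weights are measurable, locally bounded functions of time.

**Assumption 2:** The matrix $A$ is constant and has full row rank. The graph on each block row and each block column is constant and connected.

**Assumption 3** (general position, cf. [18]): Whenever $\|A^T\nu\|_\infty\le1$, the columns $a_l$ of $A$ with $|a_l^T\nu|=1$ are linearly independent.

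Assumption 1 is in force throughout. After substituting for $\dot x$, the right side of (3) is globally Lipschitz in $\xi$, locally uniformly in time. Hence solutions exist for all time and are unique.

Assumption 3 holds for almost every $A$. Indeed, generically any $m$ columns are independent, and no $m+1$ distinct columns, with any signs, lie in one affine hyperplane.

**Lemma 2:** Two solutions with the same matrix and graphs satisfy, almost everywhere,

$$\frac{d}{dt}\frac{\|\tilde y\|^2+\|\tilde\lambda\|^2+\|\tilde u\|^2}{2}=-(\tilde x+\dot{\tilde x})^T(\tilde w+\dot{\tilde x})-\tilde\lambda^TL_c\tilde\lambda-\tilde\lambda^T\tilde{\mathbf b}.\tag{4}$$

*Proof:* The terms $\pm\tilde y^TL_c\tilde\lambda$ cancel. The terms containing $\tilde x+\dot{\tilde x}$ add up to $(\tilde x+\dot{\tilde x})^T(\mathcal A^T\tilde\lambda+L_r\tilde u)$. Now use the first line of (3). ■

For later comparison, we record that the argument of [1] extends to all gains below one.

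**Lemma 3:** Under Assumption 2, if $b$ is constant and $\gamma<1$, then every solution converges to an equilibrium.

*Proof:* The equilibrium equations are the optimality conditions of the linear program

$$\min\|x\|_1,\quad\text{s.t. }L_rx=0,\ \ \mathcal Ax-\mathbf b=L_cy.$$

This program is feasible and bounded, so an equilibrium $\xi^*$ exists. Let tildes denote differences from $\xi^*$. Let $\mathcal B\ge0$ be the Bregman divergence between $x+z$ and $x^*+z^*$ of the convex function whose gradient is $P$. Put

$$V=\mathcal B+\tfrac12\left(\|\tilde x\|^2+(\gamma^{-1}-1)\|\tilde z\|^2+\|\tilde y\|^2+\|\tilde\lambda\|^2+\|\tilde u\|^2\right).$$

We have $\dot{\mathcal B}=\tilde w^T(\dot x+\dot z)$, and (2) gives $\tilde x^T\tilde w\ge\tilde w^T(\tilde w-\tilde z)$. By (4),

$$\dot V\le-\|\dot x\|^2-(1-\gamma)\|w-z\|^2-\lambda^TL_c\lambda.$$

Along a bounded trajectory with $\dot V=0$, the states $x,z,y$ are constant. Then $\dot\lambda$ and $\dot u$ are constant, and boundedness forces them to vanish. By LaSalle's principle, each limit point is an equilibrium. Centering $V$ at a limit point proves convergence. ■

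## IV. INCREMENTAL ANALYSIS OF THE DISTRIBUTED NEURODYNAMIC APPROACH

### A. Nonexpansiveness in a Non-Euclidean Norm

For $0<\gamma<1$, put

$$\tau=2-\frac1\gamma<1,\qquad c=\max\left\{\frac12,\ \frac1{4(1-\gamma)}\right\}.$$

Note that $c\le1$ exactly when $\gamma\le3/4$. For scalars $x,z$, define

$$U(x,z)=\max_{0\le\theta\le1}Q_\theta(x,z),\qquad Q_\theta=\theta z(x+z)-\frac\tau2\theta^2z^2,\tag{5}$$

and set

$$\|\xi\|_\gamma^2=\sum_k\left(x_k^2+2U(x_k,z_k)\right)+\|y\|^2+\|\lambda\|^2+\|u\|^2.\tag{6}$$

This is a norm. Indeed,

$$x^2+2Q_\theta=(x+\theta z)^2+\theta\left(2-(1+\tau)\theta\right)z^2$$

is positive semidefinite for every $\theta\in[0,1]$ and positive definite for $\theta=1$. Thus each $\sqrt{x^2+2U}$ is a maximum of seminorms, one of which is a norm.

The key step is an inequality for one neuron.

**Lemma 4:** Let $0<\gamma<1$, and let $x,z$ be absolutely continuous scalar functions. Suppose that $\dot z=\gamma(w-z)$, where $w=\kappa(x+z)$ and $\kappa(t)\in[0,1]$. Then, almost everywhere,

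$$\frac{d}{dt}\left(\frac{x^2}2+U(x,z)\right)\le(x+\dot x)(w+\dot x)-(1-c)\dot x^2.\tag{7}$$

*Proof:* The function $U(x(t),z(t))$ is absolutely continuous. Fix a time at which $x,z,U$ are differentiable and the equation for $z$ holds. Choose a maximizer $\theta$ in (5), taking an endpoint if possible. Since $U-Q_\theta\ge0$ vanishes at this time, $\dot U=\dot Q_\theta$ there.

Write $\rho=x+z$ and

$$\alpha=\partial_xQ_\theta=\theta z,\qquad\beta=\partial_zQ_\theta=\theta(\rho+z)-\tau\theta^2z.$$

Then (7) is equivalent to

$$(\alpha-w)\dot x\le c\dot x^2+R,\qquad R=xw-\gamma(w-z)\beta.$$

This inequality is affine in $w$, so it suffices to check $w=0$ and $w=\rho$. For each of these, it follows from

$$(\alpha-w)^2\le4cR.\tag{8}$$

We verify (8) using $4c\ge2$ and $4c(1-\gamma)\ge1$.

*Case 1: $\theta=0$.* Here $\alpha=\beta=0$, and maximality gives $z\rho\le0$. For $w=0$, both sides of (8) vanish. For $w=\rho$, the left side is $\rho^2$, and $R=\rho^2-z\rho\ge\rho^2$.

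*Case 2: $\theta=1$.* Here $\alpha=z$, $\beta=x+z/\gamma$, and $U=xz+z^2/(2\gamma)\ge0$. For $w=0$, the left side is $z^2$, and $R=\gamma U+z^2/2\ge z^2/2$. For $w=\rho$, the left side is $x^2$, and $R=(1-\gamma)x^2$.

*Case 3: no endpoint is a maximizer.* Then $\tau>0$, so $\gamma>1/2$. Stationarity in $\theta$ gives $\rho=\tau\theta z$, and hence $\alpha=\beta=\theta z$.

For $w=0$, inequality (8) reads $\theta^2z^2\le4c\gamma\theta z^2$, which holds.

For $w=\rho$, the left side is $\theta^2(1-\tau)^2z^2$. Since $\gamma-\tau=(1-\gamma)(1-\tau)$,

$$R=x(\rho-\gamma\beta)=\theta(1-\tau\theta)(1-\gamma)(1-\tau)z^2.$$

Thus (8) follows from $\theta(1-\tau)\le1-\tau\theta$. ■

**Theorem 1:** Suppose Assumption 1 holds and $0<\gamma\le3/4$. Two solutions of (3) with the same $A(t)$ and the same graphs satisfy, almost everywhere,

$$\frac{d}{dt}\frac12\|\tilde\xi\|_\gamma^2\le-(1-c)\|\dot{\tilde x}\|^2-\tilde\lambda^TL_c\tilde\lambda-\tilde\lambda^T\tilde{\mathbf b}.\tag{9}$$

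Consequently, for $t\ge t_0$,

$$\|\tilde\xi(t)\|_\gamma\le\|\tilde\xi(t_0)\|_\gamma+\int_{t_0}^t\|\tilde{\mathbf b}(s)\|\,ds.\tag{10}$$

In particular, (3) is nonexpansive in $\|\cdot\|_\gamma$.

*Proof:* By (2), Lemma 4 applies to every triple $(\tilde x_k,\tilde z_k,\tilde w_k)$. Summing (7) over $k$ and adding (4) gives (9). Since $c\le1$, the right side of (9) is at most $\|\tilde\xi\|_\gamma\|\tilde{\mathbf b}\|$. This gives (10). ■

**Remark 1:** The proof uses only property (2) of $P$. Theorem 1 therefore holds for all coordinatewise nondecreasing $1$-Lipschitz activations, including those arising from weighted $L_1$-norms and sign constraints.

### B. Forgetting of the Initial State

**Lemma 5:** Under Assumption 2, if $b(t)$ is bounded, then every solution of (3) is bounded on $[0,\infty)$.

*Proof:* The vector $w$ is bounded, and hence so is $z$. The remaining states $\zeta=(x,y,\lambda,u)$ satisfy $\dot\zeta=M\zeta+f(t)$, with constant $M$ and bounded forcing

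$$f=(-w,\ 0,\ -\mathcal Aw-\mathbf b,\ -L_rw).$$

The calculation in Lemma 2 gives

$$\zeta^TM\zeta=-\|\mathcal A^T\lambda+L_ru\|^2-\lambda^TL_c\lambda\le0.\tag{11}$$

Suppose the right side vanishes. Then $\lambda_{ij}=\lambda_i$ does not depend on $j$. Summing $\mathcal A^T\lambda+L_ru=0$ over $i$ gives $A^T(\lambda_i)_i=0$. Hence $\lambda=0$ and $L_ru=0$.

This applies also to every complex eigenvector of $M$ with a purely imaginary eigenvalue. If that eigenvalue were nonzero, the eigenvector equations would give $x=y=u=0$ as well, which is impossible. By (11), $\ker M=\ker M^T$. Therefore $(\ker M)^\perp$ is invariant, and $M$ is Hurwitz on it. The component of $\zeta(t)$ in this subspace is thus bounded.

Let $\zeta_0=(x_0,y_0,0,u_0)$ be the component in $\ker M$. For each fixed $\zeta'\in\ker M$, with first component $x'$,

$$\frac{d}{dt}\zeta'^T\zeta=-x'^Tw.$$

So the projection of $\zeta$ onto $\{\zeta'\in\ker M:x'=0\}$ is constant. It follows that $\|\zeta_0\|\le C_1(1+\|x_0\|_1)$ for a constant $C_1$. Moreover, $x+z-x_0$ is bounded, so

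$$\frac{d}{dt}\frac12\|\zeta_0\|^2=-x_0^TP(x+z)\le-\|x_0\|_1+C_2$$

for a constant $C_2$. Hence $\|\zeta_0\|$ decreases whenever it is large. ■

**Theorem 2:** Suppose Assumptions 2 and 3 hold and $0<\gamma<3/4$.

i) For every bounded stream $b(t)$, any two solutions satisfy $x^1(t)-x^2(t)\to0$.

ii) If this stream is $T$-periodic, there is a $T$-periodic function $x_b$ such that $x(t)-x_b(t)\to0$ for every initial state.

*Proof:* For i), take any sequence $t_N\to\infty$. By Lemma 5, the shifted solutions $\xi^1(t_N+\cdot)$ and $\xi^2(t_N+\cdot)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a pair of bounded functions on $\mathbb R$, which we again call $\xi^1,\xi^2$. Each satisfies the four equations of (3) that do not contain $b$. Their difference satisfies the remaining equation without $\mathbf b$. It suffices to show that $\tilde x=0$ for this limiting pair.

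*Step 1: The difference is constant.* Since $c<1$, inequality (9) makes $\|\dot{\tilde x}\|^2+\tilde\lambda^TL_c\tilde\lambda$ integrable for the original pair. Hence the limiting pair has $\tilde x\equiv h$ constant and $L_c\tilde\lambda\equiv0$. In particular, $\tilde y$ is constant.

The derivatives $\dot{\tilde\lambda}=\mathcal Ah-L_c\tilde y$ and $\dot{\tilde u}=L_rh$ are now constant, and they vanish by boundedness. Thus $h$ consists of $p$ copies of a vector $h^\circ\in\mathbb R^n$. Summing $\mathcal Ah=L_c\tilde y$ over $j$ gives $Ah^\circ=0$.

The vector $g=\tilde w=-\mathcal A^T\tilde\lambda-L_r\tilde u$ is also constant. The only bounded solution of $\dot{\tilde z}=\gamma(g-\tilde z)$ on $\mathbb R$ is $\tilde z\equiv g$.

*Step 2: The neurons in the support of $h$ have constant output.* We have

$$h^Tg=-\tilde y^TL_c\tilde\lambda-\tilde u^TL_rh=0.$$

By (2), $g_k(h_k+g_k)\ge g_k^2$, that is, $g_kh_k\ge0$. Therefore $g_k=0$ whenever $h_k\ne0$.

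For such $k$, the inputs $x_k^1+z_k^1$ and $x_k^2+z_k^2$ are always different and always have the same projection. By continuity,

$$w_k^1\equiv w_k^2\equiv\sigma_k\in\{-1,1\}.$$

Boundedness on $\mathbb R$ gives $z_k^1\equiv z_k^2\equiv\sigma_k$. Hence $\sigma_kx_k^1\ge0$ and $\sigma_kx_k^2\ge0$, so that

$$\sigma_k(x_k^1+x_k^2)\ge|h_k|>0.\tag{12}$$

*Step 3: Averaging produces a dual certificate.* Let brackets denote limits of time averages along a common sequence of intervals whose lengths tend to infinity. For either limiting trajectory, (3) gives

$$L_r\langle x\rangle=0,\qquad L_c\langle\lambda\rangle=0,\qquad\langle w\rangle+\mathcal A^T\langle\lambda\rangle+L_r\langle u\rangle=0.$$

By the first equation and (12), all $p$ copies of a coordinate in the support of $h^\circ$ have the same sign $\sigma_k$. By the second, $\langle\lambda_{ij}\rangle=\bar\lambda_i$ does not depend on $j$.

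Put $\nu=-(\bar\lambda_i)_i/p$ and sum the third equation over $i$. This shows that $A^T\nu$ is the mean of the $p$ copies in $\langle w\rangle$. Thus $\|A^T\nu\|_\infty\le1$, and $|a_l^T\nu|=1$ on the support of $h^\circ$. Assumption 3 and $Ah^\circ=0$ give $h^\circ=0$.

For ii), the period map $\Phi$ is nonexpansive and has a bounded orbit $\Phi^N\xi_0$. For large $r$, the set

$$\{\xi:\limsup_N\|\xi-\Phi^N\xi_0\|_\gamma\le r\}$$

is nonempty, compact, convex and invariant under $\Phi$. Brouwer's theorem gives a fixed point, and hence a $T$-periodic solution. Now apply i). ■

**Remark 2:** Steps 1 and 2 follow the pattern of LaSalle's principle. They have a precedent in the study of periodically forced subgradient flows [19]. The theorem concerns $x$ only, since the dual states need not forget their initial values. It gives no rate, and it does not claim that $x(t)$ solves (1) at each instant.

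### C. Nonexistence of a Quadratic Norm

**Theorem 3:** Suppose Assumption 2 holds, $b$ is constant and $\gamma>0$. Assume that every nonzero eigenvalue of $L_c$ exceeds $1$, and that some $h^\circ\in\ker A$ has $A_{ij}h_j^\circ\ne0$ for some $(i,j)$. Then (3) is not nonexpansive in any norm $(\xi^TH\xi)^{1/2}$ with $H\succ0$.

The condition on $A$ holds for almost every matrix when $m<n$ and $q\ge2$. Indeed, the kernel then has dimension $n-m$, whereas the vectors annihilated by all blocks form a space of dimension $\sum_j\max\{n_j-m,0\}<n-m$. The spectral condition holds, for example, for complete graphs with unit weights.

*Proof:* Suppose $H$ exists. We first derive a circle criterion, using the classical argument for two matrices with a rank-one difference (cf. [20]).

Let $J$ be the Jacobian of (3) where all neurons are saturated. Where only neuron $k$ is unsaturated, the Jacobian is $J+fv^T$. Here $v^T\xi=x_k+z_k$, and $f\ne0$ is the coefficient of $w_k$ in (3). Nonexpansiveness in these two open regions gives, for all $\xi$ and scalar $\eta$,

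$$\eta(v^T\xi-\eta)\ge0\quad\Longrightarrow\quad\xi^TH(J\xi+f\eta)\le0.$$

By Lemma 1, some $\mu\ge0$ satisfies

$$\xi^TH(J\xi+f\eta)+\mu\eta(v^T\xi-\eta)\le0\quad\text{for all }\xi,\eta.$$

We have $\mu>0$, since otherwise $Hf=0$. Pass to the associated Hermitian form and take $\eta=1$ and $\xi=(\mathrm i\omega I-J)^{-1}f$. The first term has zero real part. Therefore

$$\operatorname{Re}Z_k(\mathrm i\omega)\ge0,\qquad Z_k(s)=1-v^T(sI-J)^{-1}f,\tag{13}$$

for all small real $\omega\ne0$.

Eliminating $z,y,\lambda,u$ from the Laplace transform of the linearized system gives

$$Z_k(s)=\frac{s}{s+\gamma}+s\,e_k^TW(s)^{-1}e_k,$$

$$W(s)=s^2I+(1+s)L_r^2+s^2(1+s)\mathcal A^T(s^2I+sL_c+L_c^2)^{-1}\mathcal A.$$

Let $\Pi$ be the orthogonal projector onto $\ker L_c$. Near $s=0$,

$$W(s)=(1+s)S+s^2E_0+s^3E_1+O(s^4),$$

where

$$S=L_r^2+\mathcal A^T\Pi\mathcal A,\quad E_0=I+\mathcal A^T(L_c^+)^2\mathcal A,\quad E_1=\mathcal A^T\left((L_c^+)^2-(L_c^+)^3\right)\mathcal A.$$

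Let the columns of $B$ be a basis of $\ker S$, and put $C=B(B^TE_0B)^{-1}B^T$. In the splitting $\ker S\oplus\operatorname{range}S$, the off-diagonal blocks of $W$ are $O(s^2)$. The Schur complement formula therefore gives

$$sW(s)^{-1}=s^{-1}C-CE_1C+O(s).$$

Hence

$$\lim_{\omega\to0}\operatorname{Re}Z_k(\mathrm i\omega)=-(CE_1C)_{kk}.\tag{14}$$

The spectral assumption gives $E_1\succeq0$. The vector $h$ formed by $p$ copies of $h^\circ$ lies in $\ker S=\operatorname{range}C$, and $\mathcal Ah$ is a nonzero vector in the range of $L_c$. Thus $h^TE_1h>0$. The matrix $CE_1C$ is then positive semidefinite and nonzero, so it has a positive diagonal entry. For that $k$, (14) contradicts (13). ■

### D. Sharpness of the Filter Gain

Call a periodic solution *exponentially unstable* if the period map is differentiable at it and the derivative has spectral radius greater than one. The $N$th iterate then has a Lipschitz constant that grows at least exponentially in $N$. So no estimate $\|\tilde\xi(t)\|\le K\|\tilde\xi(0)\|$ with a constant $K$ can hold, in any norm.

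We first show how to prescribe a switching pattern.

**Lemma 6:** Divide a period into two intervals. For every $\gamma>0$, there are periodic scalar functions $\bar x,\bar z$ and a periodic Lipschitz function $g$ such that

$$\dot{\bar x}=-P(\bar x+\bar z)-g,\qquad\dot{\bar z}=\gamma\left(P(\bar x+\bar z)-\bar z\right).$$

The neuron is saturated inside the first interval and unsaturated inside the second.

*Proof:* Choose a smooth periodic $\bar\rho$ with this pattern. Let $\bar z$ be the periodic solution of $\dot{\bar z}=\gamma(P(\bar\rho)-\bar z)$. Put $\bar x=\bar\rho-\bar z$ and $g=-P(\bar\rho)-\dot{\bar x}$. ■

Suppose a periodic solution of (3) meets the switching thresholds only finitely often per period. As a perturbation tends to zero, the slopes in (2) converge boundedly and almost everywhere to $0$ on saturated intervals and to $1$ on unsaturated intervals. The period map is therefore differentiable at this solution. Its derivative is the monodromy matrix of the corresponding switched linear system.

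**Theorem 4:**

i) Let $\gamma>3/4$ and $p=q=1$. There are a smooth periodic matrix $A(t)\in\mathbb R^{2\times3}$ of full row rank and a bounded periodic $b(t)$ for which (3) has an exponentially unstable periodic solution.

ii) Let $p=1$ and $q=2$. There are a constant matrix $A=(a,a)$ with $a>0$, a positive edge weight and a number $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1]$, some bounded periodic $b(t)$ produces an exponentially unstable periodic solution.

*Proof:* For i), we first construct an expanding solution of the scalar switched system

$$\dot x=-w-a(t)\lambda,\qquad\dot z=\gamma(w-z),\qquad\dot\lambda=a(t)(x+\dot x),\tag{15}$$

where $w=0$ on $(0,T)$ and $w=x+z$ on $(T,2T)$. Let

$$\phi(t)=e^{-t/2}-\frac tTe^{-T/2}-\alpha_T\sin\frac{\pi t}T,\qquad0\le t\le T,$$

with $\alpha_T=O(1/T)$ chosen so that $\int_0^T\phi=0$. Then $\phi(0)=1$ and $\phi(T)=0$. As $T\to\infty$, we have $\int_0^T\phi^2\to1$ and $\int_0^T\dot\phi^2\to1/4$.

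On $[0,T]$, put $x=t/T$ and $z=0$. On $[T,2T]$, put

$$x(T+t)=\phi(t),\qquad z(T+t)=\gamma\int_0^t\phi.$$

These functions are continuous, satisfy the equation for $z$, and vanish at $0$ and $2T$. With $\eta=-(w+\dot x)$, integration by parts gives

$$\mathcal J:=\int_0^{2T}(x+\dot x)\eta\,dt=\frac12-\frac1T-\int_0^T\left((1-\gamma)\phi^2+\dot\phi^2\right)dt.$$

This tends to $\gamma-3/4$ as $T\to\infty$. Fix $T$ with $\mathcal J>0$. For large $\lambda_0$, the function

$$\lambda(t)=\left(\lambda_0^2+2\int_0^t(x+\dot x)\eta\,ds\right)^{1/2}$$

is positive on $[0,2T]$. Set $a=\eta/\lambda$ and extend it periodically. Then (15) holds, and one period maps $(0,0,\lambda_0)$ to $(0,0,\sqrt{\lambda_0^2+2\mathcal J})$. The monodromy matrix thus has an eigenvalue greater than one. Its spectral radius stays above one when $a$ is replaced by a sufficiently close smooth periodic approximation, in the sense of bounded almost everywhere convergence.

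Now take $\bar x,\bar z,g$ from Lemma 6 for this switching pattern, and set

$$A(t)=\begin{pmatrix}a(t)&\varepsilon&0\\ \varepsilon&0&0\end{pmatrix},\quad x=(\bar x,0,0),\quad z=(\bar z,0,0),\quad\lambda=(0,g/\varepsilon).$$

With $y=0$, $u=0$ and $b=A(x+\dot x)-\dot\lambda$, this is a periodic solution of (3). Its linearization depends continuously on $\varepsilon$ and contains (15) as a decoupled subsystem at $\varepsilon=0$. Hence the solution is exponentially unstable for small $\varepsilon>0$.

For ii), let the edge weight be $\ell/2$, and first take $\gamma=1$. Any pattern in Lemma 6 is realized at both nodes by the states $\bar x,\bar z$, $y=0$, $\lambda=g/a$, $u=0$ and the stream

$$b/2=a(\bar x+\dot{\bar x})-\dot g/a.$$

Antisymmetric perturbations obey

$$\dot x=-w-a\lambda,\quad\dot z=w-z,\quad\dot y=\ell\lambda,\quad\dot\lambda=a(x+\dot x)-\ell(y+\lambda),$$

with $w=0$ in the saturated mode and $w=x+z$ in the unsaturated mode. Put

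$$F=s^2+\ell s+\ell^2,\quad G=F+a^2(1+s),\quad\delta=\frac{\ell^2}{a^2},\quad\chi=\frac{\delta}{1+\delta}.$$

The saturated mode has the eigenvalues $0$, $-1$ and the roots of the Hurwitz polynomial $G$. Its kernel is spanned by $(x,z,y,\lambda)=(1,0,a/\ell,0)$. In both modes, the derivative of $x+(a/\ell)y$ is $-w$.

Run the unsaturated mode for time $T$ and then the saturated mode for time $T'$. As $T'\to\infty$, the monodromy matrix tends to a matrix of rank at most one with eigenvalue

$$\psi(T)=1-\chi\int_0^Tw\,dt.$$

Here $w$ is the unsaturated response from the kernel vector above. Its Laplace transform is

$$\hat w(s)=\frac{(1+s)G}{s^2G+(1+s)F}.$$

Fix a small $\delta$ and let $\ell\to\infty$. One pole tends to $-\infty$ with bounded residue, and the other three converge to simple poles. Thus $\psi$ converges pointwise to the function with transform

$$\frac{s^2+(1+\delta\chi)s-\chi}{s^3+(1+\delta)s^2+\delta s+\delta}.$$

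As $\delta\to0$, one pole of this function tends to $-1$ with bounded residue. The other two satisfy

$$s^2=-\delta+\frac{\delta^2}{1+s+\delta},$$

so $\operatorname{Re}s=O(\delta^2)$ and $|\operatorname{Im}s|=\sqrt\delta\,(1+O(\delta))$. The residue at either of them is

$$r=\frac{s-2\delta+O(\delta^2)}{2(1+\delta)s-2\delta+O(\delta^2)},$$

and therefore

$$|2r|^2=\frac{1+4\delta}{1+3\delta}+O(\delta^{3/2})=1+\delta+O(\delta^{3/2}).$$

At a time $T$ of order $\delta^{-1/2}$ at which the oscillating term has phase $\pi$, the limit function equals $-1-\delta/2+O(\delta^{3/2})$.

Choose $\delta$ small, then $\ell$ large, and then $T'$ large. The monodromy matrix has spectral radius greater than one. With these choices fixed, this remains true for $\gamma$ near $1$, and Lemma 6 supplies the stream for each such $\gamma$. ■

**Remark 3:** Part i) extends to every grid with $2\times3$ blocks and to all graphs. Give every node the same block, the same local measurement and the same initial state. The Laplacian terms then vanish, and each node follows the single-node dynamics. For $p>1$, the resulting matrix has repeated block rows.

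## V. ILLUSTRATIVE EXAMPLES

The following examples are exact calculations. No numerical simulation is used.

### A. The Original Network

For $\gamma=1/2$, we have $\tau=0$ and $c=1/2$, and (6) becomes

$$\|\xi\|_{1/2}^2=\sum_k\max\{x_k^2,\ (x_k+z_k)^2+z_k^2\}+\|y\|^2+\|\lambda\|^2+\|u\|^2.$$

The form $(x+z)^2+z^2$ has eigenvalues $\varphi^{\pm2}$, where $\varphi=(1+\sqrt5)/2$. Hence $\varphi^{-1}\|\xi\|\le\|\xi\|_{1/2}\le\varphi\|\xi\|$. By Theorem 1, two runs of DCPNA-B on the same data satisfy

$$\|\tilde\xi(t)\|\le\frac{3+\sqrt5}2\,\|\tilde\xi(0)\|,\qquad t\ge0.$$

A disturbance of the state is therefore never amplified by more than $2.62$, whatever the dimensions, the partition, the graphs and the stream.

### B. A Network With Two Nodes

Take $p=1$, $q=2$, $A=(1,2)$ and one edge of unit weight. Assumptions 2 and 3 hold, and the nonzero eigenvalue of $L_c$ is $2$. For the kernel vector $h=(2,-1)^T$,

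$$h^TE_0h=7,\qquad h^TE_1h=1,\qquad CE_1C=hh^T/49.$$

The limit in (14) is $-4/49$ for the first neuron. Thus even this network has no nonexpansive quadratic norm, for any gain. Nevertheless, at $\gamma=1/2$ it is nonexpansive in $\|\cdot\|_{1/2}$, and its estimate forgets the initial state under every bounded stream.

## VI. CONCLUSION

This paper has studied the block-partitioned network of [1] under changing data. For filter gains up to $3/4$, the network is nonexpansive in an explicit norm that does not depend on the data or the graphs. Under the conditions of Theorem 3, no quadratic norm has this property. For gains below $3/4$, fixed connected graphs and a fixed full-row-rank matrix in general position, the signal estimate forgets the initial state under every bounded stream.

The value $3/4$ is the exact limit when the matrix may vary. When only the measurements vary, Theorems 1 and 4 place the onset of exponential instability in $[3/4,1)$, and we have not determined its exact value. That value, and a rate in Theorem 2, are left for future work.
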